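\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A Short Proof that Mini-batch SGD Selects One Datapoint\\
in a Single-Neuron Autoencoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a theorem of Ghosh, Frei, Ha and Yu on training a single-neuron
autoencoder on orthonormal data. It says that stochastic gradient descent (SGD)
with a constant step size, and any batch size short of the full dataset,
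converges almost surely to one datapoint, up to sign. Their proof shows that a
log-ratio of coordinates is a transient non-homogeneous random walk. We prove the
theorem in about a page, for the same step sizes, batch sizes and
initializations. Each coordinate of the neuron, taken in absolute value and
corrected by an explicit monotone term, is a nonnegative supermartingale. The
iterates therefore converge. Their limit is fixed by every mini-batch, and this
forces it to be a signed datapoint. The same argument covers full-batch training
and the ReLU activation, and it leads to the exact exponential rate at which the
other datapoints are forgotten.
\end{abstract}

\section{Introduction}

A neural network usually has many global minima, and the batch size can affect
which one training finds~\cite{keskar}. Ghosh, Frei, Ha and Yu~\cite{gfhy} proved
a sharp instance of this for a single-neuron autoencoder on $m$ orthonormal
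datapoints. Full-batch gradient descent (GD) converges to the normalized
projection of its initialization onto the span of the data. Their main theorem
says that SGD with any batch size $b<m$ instead converges almost surely to a
single signed datapoint, even though the step size is constant.

Their proof follows the logarithm $R_t$ of the ratio between the largest data
coordinate of the neuron and the sum of the others, all in absolute value. It
first shows that the iterates approach the span of the data and asymptotically
have norm at least one. It then estimates the drift of $R_t$ when both $t$ and
$R_t$ are large, checks an irreducibility condition and a bound on the
increments, and applies a transience theorem of Menshikov and Wade~\cite{mw}.
Finally it shows that the index of the largest coordinate stabilizes. Most of
this effort goes into showing that one coordinate gains on the rest, which
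suggests a question.
\begin{center}
\textit{Can one prove that SGD selects a single datapoint without ever comparing
two coordinates?}
\end{center}
We show that one can. Our contributions are the following.
\begin{enumerate}
\item We give a short, complete proof of the SGD theorem
\cite[Theorem~2]{gfhy}. It uses none of the steps just listed. The one theorem
it quotes is that a nonnegative supermartingale converges.
\item We obtain the GD theorem and both ReLU theorems of~\cite{gfhy} from the same
two propositions, in a few lines each.
\item We deduce that $R_t$ escapes to infinity, and we find its exact speed as a
function of the batch size and the step size.
\end{enumerate}

The idea is to prove convergence first and sparsity afterwards. On the manifold
of global minima the mean gradient vanishes, so the coordinates of the neuron
have no drift there. They also never change sign, and a driftless process of
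constant sign must converge. Away from the manifold there is a drift, but a
single decreasing quantity pays for all of its outward part. Once the iterates
are known to converge, the constant step size becomes an advantage: every batch
recurs, so every batch gradient must vanish at the limit. For $b<m$ this leaves
only the signed datapoints.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setting}
fixes the model. Section~\ref{sec:linear} states and proves the convergence
theorems for the linear activation, Section~\ref{sec:relu} transfers them to the
ReLU, and Section~\ref{sec:conclusion} concludes. The rate is computed in
Appendix~\ref{app:rate}.

\section{Related Work}\label{sec:related}

\paragraph{Single-neuron autoencoders.}
Theorems~\ref{thm:gd}--\ref{thm:relu} below are due to Ghosh et
al.~\cite{gfhy}, and theirs is the only earlier proof we know for general batch
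size. Our numbering of their results, and our comparisons, refer to their arXiv
version. Several elementary ingredients also come from their paper: the
coordinate recursion, the stability of signs, the one-step lower bound on the
norm, the invariance of direction under GD, and the reduction from the ReLU to
the linear activation. We rederive each of them. They also prove a sharper upper
bound on the norm than we need. The new ingredient here is the supermartingale
in Eq.~\eqref{eq:V}, together with the quantity $D_t$ used to build it.

\paragraph{Martingales and collapse.}
Proving convergence by a martingale argument, and then identifying the limit as a
common fixed point of the random updates, is an established method. The closest
instance we know is the work of Bauer and Bernard~\cite{bb} on repeated quantum
measurements, where a probability vector is updated multiplicatively and
collapses to a vertex of the simplex. They then find the rate from the law of
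large numbers, as we do in Appendix~\ref{app:rate}. Their coordinates are exact
martingales, while ours need a correction. Absorbing a summable drift into a
supermartingale is the device of Robbins and Siegmund~\cite{rs}. Our correction
is explicit, so we do not need their theorem.

\paragraph{Gradient noise and implicit bias.}
Chen et al.~\cite{chen} give a sufficient condition for gradient noise to attract
training towards invariant sets that correspond to sparse or low-rank
subnetworks. Pashakhanloo and Zavatone-Veth~\cite{pz} describe a noise-driven
drift along the minima of untied linear autoencoders, using effective dynamics
for small step sizes. The theorem considered here describes a related effect,
globally and for the exact discrete iteration.

\section{Setting}\label{sec:setting}

We use the model of~\cite[Section~3]{gfhy}. Let $a_1,\dots,a_n$ be an orthonormal
basis of $\R^n$ whose first $m$ vectors are the data, and write
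$[m]=\{1,\dots,m\}$. A neuron $w\in\R^n$ has loss
\[
\ell(w;x)=\tfrac12\norm{x-w\,\phi(\ip{w}{x})}^2
\]
on the input $x$, where $\phi(z)=z$ (linear) or $\phi(z)=z_+:=\max(z,0)$ (ReLU).
From a fixed $w_0$, with step size $\eta$ and batches $\cB_t\subseteq[m]$, the
iterates are
\begin{equation}\label{eq:sgd}
w_{t+1}=w_t-\eta\sum_{i\in\cB_t}\nabla_w\ell(w_t;a_i),\qquad t=0,1,\dots
\end{equation}
Two choices of batches concern us.
\begin{itemize}
\item \textbf{GD:} every batch is $[m]$.
\item \textbf{SGD:} the batches are independent uniformly random $b$-element
subsets of $[m]$, where $1\le b<m$.
\end{itemize}
For $\cS\subseteq[n]$, let $\Pi_\cS$ be the orthogonal projection onto the span
of $\{a_i:i\in\cS\}$. We put
\[
\Pi_m=\Pi_{[m]},\qquad c_t(i)=\ip{w_t}{a_i},\qquad
\cS^+=\{i\in[m]:c_0(i)>0\}.
\]

\section{Theoretical Results for Linear Activation}\label{sec:linear}

Throughout this section $\phi(z)=z$, and we assume
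\begin{equation}\label{eq:H}
\norm{w_0}\le1,\qquad 0<\eta\le1/5,\qquad \Pi_mw_0\ne0. \tag{H}
\end{equation}
The last condition is implicit in~\cite{gfhy}, whose proofs use it. It cannot be
dropped, because if $\Pi_mw_0=0$ then all gradients vanish and $w_t=w_0$ for all
$t$. We state the results first.

\begin{theorem}[GD]\label{thm:gd}
Under \eqref{eq:H}, the GD iterates converge to $\Pi_mw_0/\norm{\Pi_mw_0}$.
\end{theorem}

The main theorem says that any smaller batch size gives a $1$-sparse limit.

\begin{theorem}[SGD]\label{thm:sgd}
Under \eqref{eq:H}, almost surely there is an index $i^\star\in[m]$ with
$c_0(i^\star)\ne0$ such that the SGD iterates converge to
$\sign(c_0(i^\star))\,a_{i^\star}$. In particular, the limit belongs to
$\{a_i:i\in\cS^+\}\cup\{-a_j:j\in[m]\setminus\cS^+\}$.
\end{theorem}

Ghosh et al.\ remark that the speed of convergence can depend on $b$. The
dependence can be read off from Theorem~\ref{thm:sgd}, as we show in
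Appendix~\ref{app:rate}.

\begin{corollary}[Rate]\label{cor:rate}
In Theorem~\ref{thm:sgd}, almost surely every $j\in[m]\setminus\{i^\star\}$ with
$c_0(j)\neq0$ satisfies
\[
\lim_{t\to\infty}\frac1t\log|c_t(j)|=-\rho,\qquad\text{where}\quad
\rho=\frac{b(m-b)}{m(m-1)}\log\frac1{1-\eta^2}.
\]
\end{corollary}

Consequently $R_t/t\to\rho$ almost surely whenever $w_0$ has at least two nonzero
data coordinates. This recovers the transience proved in~\cite{gfhy}, with its
speed.

The two theorems are proved in full in the next three subsections.

\subsection{Properties of Mini-batch (S)GD}

Since $\ell(w;a_i)=\frac12-\frac12(2-\norm w^2)\ip{w}{a_i}^2$, the update
\eqref{eq:sgd} is
\begin{equation}\label{eq:g}
w_{t+1}=w_t+\eta\,g_{\cB_t}(w_t),\qquad
g_\cB(w):=(2-\norm w^2)\,\Pi_\cB w-\norm{\Pi_\cB w}^2\,w.
\end{equation}
Write
\[
N_t=\norm{w_t}^2,\qquad u_t=\norm{\Pi_{\cB_t}w_t}^2,\qquad
\Phi_t=\norm{\Pi_mw_t}^2,\qquad \Psi_t=N_t-\Phi_t=\sum_{j>m}c_t(j)^2.
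\]
In coordinates, Eq.~\eqref{eq:g} reads
\begin{equation}\label{eq:coord}
c_{t+1}(i)=c_t(i)\bigl(1-\eta u_t+\eta(2-N_t)\ind\{i\in\cB_t\}\bigr),
\qquad i\in[n].
\end{equation}
We add the shortfall of the squared norm to the mass outside the span of the
data, and set
\[
D_t:=(1-N_t)_++\Psi_t\ \ge0.
\]

\begin{proposition}\label{prop:det}
Under \eqref{eq:H}, for every sequence of batches and every $t$:
\begin{enumerate}
\item[(a)] $N_t\le1+\eta$;
\item[(b)] the factor multiplying $c_t(i)$ in Eq.~\eqref{eq:coord} is at least
$3/4$, so $\sign c_t(i)=\sign c_0(i)$ for all $i\in[n]$;
\item[(c)] $D_{t+1}\le(1-\eta u_t)D_t$ and $\Phi_t\ge\Phi_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $g=g_{\cB_t}(w_t)$, expanding the inner products gives
\[
\ip{w_t}{g}=2u_t(1-N_t),\qquad
\norm g^2=(2-N_t)^2u_t-(4-3N_t)u_t^2.
\]
Suppose that $N_t\le1+\eta$, as holds for $t=0$. Then $0\le u_t\le N_t\le6/5$, so
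$\norm g^2\le4u_t$ and $\theta:=4\eta u_t\in[0,1]$. Since
$N_{t+1}=N_t+\theta(1-N_t)+\eta^2\norm g^2$, we get
\begin{equation}\label{eq:sandwich}
(1-\theta)N_t+\theta\ \le\ N_{t+1}\ \le\ (1-\theta)N_t+\theta(1+\eta).
\end{equation}
The upper bound proves (a) by induction. As $N_t\le2$, the factor in
Eq.~\eqref{eq:coord} is at least $1-\theta/4\ge3/4$, which proves (b).

The lower bound in Eq.~\eqref{eq:sandwich}, and Eq.~\eqref{eq:coord} for $i>m$,
give respectively
\[
(1-N_{t+1})_+\le(1-4\eta u_t)(1-N_t)_+,\qquad
\Psi_{t+1}=(1-\eta u_t)^2\,\Psi_t.
\]
Both multipliers are at most $1-\eta u_t$, so $D_{t+1}\le(1-\eta u_t)D_t$.
Finally, using $N_0\le1$ in the last step,
\[
1-\Phi_t=1-N_t+\Psi_t\le D_t\le D_0=1-\Phi_0. \qedhere
\]
\end{proof}

\subsection{SGD and Supermartingales}

We use Doob's theorem in the following form: \emph{a nonnegative supermartingale
converges almost surely to a finite limit}~\cite[Chapter~11]{williams}. About the
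sampling we need only one assumption.
\begin{enumerate}
\item[(A1)] The batches $\cB_t\subseteq[m]$ are independent and identically
distributed, and $\Pr(i\in\cB_t)$ has the same value $p>0$ for all $i\in[m]$.
\end{enumerate}
It holds for SGD with $p=b/m$ and for GD with $p=1$. Call a set $\cB$ a
\emph{possible batch} if $\Pr(\cB_t=\cB)>0$.

\begin{proposition}\label{prop:conv}
Under \eqref{eq:H} and (A1), almost surely $w_t$ converges to a limit $w$ with
$\Pi_mw\ne0$, and for every possible batch $\cB$,
\begin{equation}\label{eq:dichotomy}
\Pi_\cB w\ne0\quad\Longrightarrow\quad \Pi_\cB w=w\ \text{ and }\ \norm w=1.
\end{equation}
\end{proposition}

\begin{proof}
Let $\cF_t=\sigma(\cB_0,\dots,\cB_{t-1})$ and fix $i\in[m]$. By (A1),
$\E[u_t\mid\cF_t]=p\Phi_t$. The factor in Eq.~\eqref{eq:coord} is positive, so
$|c_t(i)|$ obeys the same recursion as $c_t(i)$. Therefore
\[
\E\bigl[|c_{t+1}(i)|\bigm|\cF_t\bigr]-|c_t(i)|
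=\eta p\,|c_t(i)|\,(2-N_t-\Phi_t)\ \le\ 3\eta pD_t,
\]
because $|c_t(i)|\le\sqrt{N_t}\le3/2$ and
$2-N_t-\Phi_t=2(1-N_t)+\Psi_t\le2D_t$. By Proposition~\ref{prop:det}(c),
\[
\E[D_{t+1}\mid\cF_t]-D_t\ \le\ -\eta p\,\Phi_tD_t\ \le\ -\eta p\,\Phi_0D_t.
\]
Hence the bounded process
\begin{equation}\label{eq:V}
V_t(i):=|c_t(i)|+3D_t/\Phi_0
\end{equation}
is a nonnegative supermartingale, and it converges almost surely. The sequence
$D_t$ is nonincreasing and nonnegative, so $|c_t(i)|$ converges too. For $j>m$,
the sequence $|c_t(j)|$ is nonincreasing by Eq.~\eqref{eq:coord}. Signs are
constant, so $w_t$ converges almost surely to some $w$, and
$\norm{\Pi_mw}^2\ge\Phi_0>0$.

Almost surely, every possible batch $\cB$ is drawn infinitely often. Passing to
the limit in Eq.~\eqref{eq:g} along those times gives $g_\cB(w)=0$, that is,
\[
\norm{\Pi_\cB w}^2\,w=(2-\norm w^2)\,\Pi_\cB w.
\]
If $\Pi_\cB w\neq0$, this puts $w$ in the range of $\Pi_\cB$, so $\Pi_\cB w=w$.
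The equation then says $\norm w^2=2-\norm w^2$, so $\norm w=1$.
\end{proof}

\subsection{Proofs of the Convergence Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Proposition~\ref{prop:conv} with $\cB=[m]$ shows that $w_t$ converges to a unit
vector $w=\Pi_mw$. At each step Eq.~\eqref{eq:coord} multiplies all data
coordinates by the same positive factor. So $\Pi_mw_t$, and hence $w$, is a
positive multiple of $\Pi_mw_0$.
\end{proof}

The condition $b<m$ enters only through the following property of SGD.
\begin{enumerate}
\item[(A2)] For any distinct $i,j\in[m]$, some possible batch contains $i$ but
not $j$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Let $w$ be the limit from Proposition~\ref{prop:conv}, and choose
$i^\star\in[m]$ with $\ip{w}{a_{i^\star}}\ne0$. By Eq.~\eqref{eq:dichotomy}, $w$
is a unit vector, and every possible batch that contains $i^\star$ contains the
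whole support $\{j\in[n]:\ip{w}{a_j}\ne0\}$. By (A2) the support is
$\{i^\star\}$, so $w=\pm a_{i^\star}$. By Proposition~\ref{prop:det}(b),
$c_0(i^\star)$ is nonzero and gives the sign.
\end{proof}

The proof shows that Theorem~\ref{thm:sgd} holds for every sampling rule that
satisfies (A1) and (A2). The batches may have random sizes, and may sometimes be
empty or full. This is the form needed for the ReLU.

\section{Theoretical Results for ReLU Activation}\label{sec:relu}

Now let $\phi(z)=z_+$. If $\cS^+$ is empty the iterates never move, so we exclude
that case.

\begin{theorem}[GD-ReLU and SGD-ReLU]\label{thm:relu}
Suppose that $\norm{w_0}\le1$, $0<\eta\le1/5$ and $\cS^+\ne\emptyset$. Then GD
converges to $\Pi_{\cS^+}w_0/\norm{\Pi_{\cS^+}w_0}$, and SGD converges almost
surely to $a_i$ for some $i\in\cS^+$.
\end{theorem}

\begin{proof}
Here $\ell(w;a_i)=\frac12-\frac12(2-\norm w^2)(\ip{w}{a_i}_+)^2$. Its gradient
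agrees with the linear one when $\ip{w}{a_i}>0$ and is zero otherwise. Let
$\tilde w_t$ be the linear iterates from $w_0$ for the dataset
$\{a_i:i\in\cS^+\}$ and the batches $\cB_t\cap\cS^+$. Condition \eqref{eq:H}
holds for this dataset. By Proposition~\ref{prop:det}(b),
$\{i\in[m]:\ip{\tilde w_t}{a_i}>0\}=\cS^+$ for all $t$, so $w_t=\tilde w_t$ by
induction.

For GD the new batches all equal $\cS^+$, and Theorem~\ref{thm:gd} applies. For
SGD they satisfy (A1) with $p=b/m$, and (A2), on the index set $\cS^+$. So the
general form of Theorem~\ref{thm:sgd} applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In this model GD and SGD converge for the same reason: the coordinates keep their
signs, and their outward drift is paid for by the decrease of $D_t$. The batch
size matters only when the limit is identified. Any batch that meets the support
of the limit must contain that support. The full batch therefore permits a dense
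limit, while batches of any smaller size permit only a single coordinate.

The argument relies on each datapoint having the same conditional probability of
being sampled at each step. It does not cover the separate two-dimensional result
of~\cite{gfhy} for a cyclic batch order, and it does not determine the law of
$i^\star$. It would be interesting to treat these, or several neurons, by a
similar method.

\appendix

\section{Rate of Convergence}\label{app:rate}

This appendix proves Corollary~\ref{cor:rate}. The convergence theorems do not
depend on it.

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For fixed distinct $i,j\in[m]$, the variables
\[
Z_t(i,j)=1-\eta\ind\{i\in\cB_t\}+\eta\ind\{j\in\cB_t\},\qquad t\ge0,
\]
are independent and identically distributed. They take each of the values
$1-\eta$ and $1+\eta$ with probability $\frac{b(m-b)}{m(m-1)}$, and otherwise
equal $1$. By the strong law of large numbers,
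\[
\frac1t\sum_{s<t}\log Z_s(i,j)\to-\rho\quad\text{almost surely.}
\]
There are finitely many pairs, so almost surely this holds for all of them at
once, and in particular for the random choice $i=i^\star$.

By Theorem~\ref{thm:sgd}, $N_t\to1$ and $u_t-\ind\{i^\star\in\cB_t\}\to0$. For
$j\in[m]\setminus\{i^\star\}$ with $c_0(j)\ne0$, Eq.~\eqref{eq:coord} therefore
gives
\[
\frac{c_{t+1}(j)}{c_t(j)}-Z_t(i^\star,j)\to0.
\]
Both terms are at least $3/4$, so the difference of their logarithms also tends
to zero. Averaging over time gives $t^{-1}\log|c_t(j)/c_0(j)|\to-\rho$.
\end{proof}

\end{document}
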